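\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm, natbib}
\usepackage{hyperref}
\usepackage{fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gl}{\underline{G}}

\title{A Threshold for the Collapse of Preference Learning\\ in School Choice with Many Schools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study school choice among ex ante identical students who pay an entropy cost to learn i.i.d.\ match values that satisfy an exponential moment condition. Schools differ in common quality, priorities come from a single lottery, and we take the limit of many small schools. Under Deferred Acceptance (DA), learning vanishes in every equilibrium when the marginal cost of information exceeds an explicit threshold, and survives below it. The threshold is finite exactly when school quality has a bounded density. Under the Boston mechanism, learning survives at every cost. For a class of match values that includes the normal distribution, we compute DA's equilibrium welfare. It is the lowest among all mechanisms that add a rank-dependent penalty to the lottery number, and Boston does strictly better if quality is atomless. Disclosing lottery numbers in fine enough bands before students learn brings DA arbitrarily close to the first best.
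\end{abstract}

\section{Introduction}

Since \citet{as2003}, the design of public school choice has centered on two procedures. The Deferred-Acceptance (DA) mechanism holds applications tentatively, so a student loses nothing by trying for a selective school. The Boston mechanism makes each round's admissions final, so a student who tries and fails may find her next choices full. The incentive and fairness properties of DA have persuaded many districts to adopt it.

These properties take preferences as given, but families have to find out which schools suit them. \citet{lee2022} shows that the mechanism affects what they find out. That paper has rationally inattentive students and three schools, one of which has an uncertain match value. Under DA, similar reports force heavy use of the lottery, the lottery weakens the incentive to learn, and less learning makes reports more similar still. The example leaves open what a district with many schools would want to know. How far can this cycle go? How does DA compare with the other mechanisms in use? Can the loss be removed without giving up strategy-proofness?

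We answer these questions in the limit of many small schools. Students are identical ex ante, and a single lottery breaks ties. A student's payoff from a school is its common quality plus a match value. Quality has an arbitrary distribution on $[0,1]$. Match values are i.i.d.\ with mean zero and variance $\sigma^2$, and satisfy an exponential moment condition. A student can buy any signal about them at a price $\mu$ per unit of mutual information. We measure welfare net of this cost and relative to a random assignment.

Welfare turns out to depend only on how well a student can predict her assignment from her own list (Corollary~\ref{cor:account}). If she will attend a listed school with probability $w$, then picking that school carefully from many candidates is worth $\psi(w)$, where $\psi$ is a convex function. For normal match values, $\psi(w)=\sigma^2w^2/(2\mu)$. Concentrating her chances on few schools therefore makes learning worthwhile. Spreading them over many schools gets her the best quality available at each lottery number. The second benefit comes entirely at the expense of other students, and DA places no limit on its pursuit.

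Our first main result is that the cycle can eliminate learning (Proposition~\ref{prop:collapse}). If $\mu$ exceeds an explicit threshold $\mu^*$, then in every DA equilibrium the information acquired and the gain over a random assignment both vanish. If $\mu<\mu^*$, the gain stays positive. For normal or uniform match values, $\mu^*$ is $\sigma^2$ times the peak of the quality density. The Boston mechanism has no such threshold (Proposition~\ref{prop:boston}). With normal match values and a symmetric quality distribution, for instance, it keeps at least a quarter of the first-best gain at every cost.

Our second main result ranks DA against a whole family of mechanisms (Proposition~\ref{prop:rank}). The family consists of all rules that add a penalty to a student's lottery number according to how low she ranks a school. It includes the Boston, Chinese parallel, and Taiwan deduction mechanisms. Under a skewness condition on match values, which the normal distribution satisfies, we compute DA's limiting welfare and show that no equilibrium of any mechanism in the family does worse. If quality is also atomless, every Boston equilibrium does strictly better. For normal match values the formula is a single integral, and the ranking also holds for match quality and for information acquired (Proposition~\ref{prop:normal}).

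The loss can be removed while keeping DA. If students are told which of $N$ equal bands contains their lottery number before they learn, DA comes within $1/N$ of the first best (Proposition~\ref{prop:disclose}). In particular, when $\mu>\mu^*$, the timing of the lottery decides whether DA realizes none of the available gain or nearly all of it.

\subsection{Related Literature}

The closest work, besides \citet{lee2022}, is by \citet{artemov2021} and \citet{bc2021}. \citet{artemov2021} shows in a stylized environment that too few applicants learn under an ordinal strategy-proof mechanism, that disclosing priorities helps, and that learning may fall when such a mechanism replaces Boston. \citet{bc2021} solve a model of DA with rational inattention in which schools are ex ante symmetric and agree on their ranking of students, and they study inequality across ranks. Our results turn on differences in common quality, and they give a threshold, a welfare formula, and a ranking for general quality distributions. \citet{ch2022} compare DA and Boston when ordinal and cardinal preferences are learned in stages, and find no unambiguous welfare ranking. \citet{maxey2024} compares search protocols.

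The benefit of knowing one's options before learning appears in \citet{bade2015}, \citet{ill2020}, and \citet{hkp2023}. \citet{noda2022} and, with two schools, \citet{ap2026} show that full disclosure need not be optimal, because learning has externalities. Proposition~\ref{prop:disclose} shows that in our many-school limit no policy does appreciably better than fine disclosure. \citet{nw2026} study disclosure with known preferences and short lists.

We borrow several tools. The cost of information follows \citet{sims2003} and \citet{mm2015}, and the use of cutoffs follows \citet{al2016} and \citet{ags2018}. The proof of Lemma~\ref{lem:floor} starts from an idea of \citet{acy2011}, in which a student copies the report of a randomly drawn peer. The student's reduced problem resembles the portfolio problem of \citet{alish2025}, with the value of learning in place of a cost of applying. Lemma~\ref{lem:value} uses a second-moment argument familiar from random coding and the random energy model.

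\section{Model}

There are a unit mass of students and $n$ schools. School $j$ has capacity $\lambda_j>0$, where $\sum_j\lambda_j=1$, and a commonly known quality $v_j\in[0,1]$. A student who attends $j$ receives $u_j=v_j+\theta_j$. The match values $\theta_j$ are unobserved and i.i.d.\ across schools and students, with mean $0$ and variance $\sigma^2>0$. The marginal cost of information is $\mu>0$. We assume throughout that
$$K(z)\equiv\log\E e^{z\theta_j}\quad\text{is finite on an open interval containing }[0,1/\mu].$$

We consider a sequence of markets, with $\mu$ and the law of $\theta_j$ fixed, in which $\max_j\lambda_j\to0$ and the distribution of quality across seats converges weakly to some $F$. All limits are taken along this sequence. The Euclidean norm $\|\lambda\|$ tends to $0$, because $\|\lambda\|^2\le\max_j\lambda_j$. Let $\bar v$ be the mean of $F$, and let
$$V(s)\equiv\max\{x:F([x,1])\ge s\},\qquad s\in(0,1],$$
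be the quality of the seat at quantile $s$ from the top. This function is nonincreasing and left-continuous. Its finite-market counterpart $V_n$ converges to it at every continuity point in $(0,1)$.

\subsection{Matching mechanisms}

Each student submits a list $R$ that ranks all schools. She has a lottery number $\ell$, uniform on $(0,1]$ and independent of her match values, and lower numbers are better. Except in Section~\ref{sec:bench}, she knows nothing about $\ell$ when she learns and reports.

A \emph{penalty mechanism} is given by numbers $0=d_1\le d_2\le\dots\le d_n$. A student's score at her $k$th choice is $\ell+d_k$, schools favor lower scores, and deferred acceptance is run on these priorities. DA has $d_k=0$ for all $k$, and Boston has $d_k=k-1$. The parallel mechanism of \citet{ck2017} with $e$ choices per round has $d_k=\lfloor (k-1)/e\rfloor$. General penalties give the deduction mechanisms of \citet{dpss2022}. The penalties may change along the sequence of markets.

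The outcome is described by score thresholds $P_j\in[0,1+d_n]$. School $j$ admits a student who ranks it $k$th if her lottery number is at most the \emph{cutoff}
$$t(j,k)\equiv\min\{1,\max\{0,P_j-d_k\}\},$$
which is nonincreasing in $k$. A student attends the first school on her list that admits her, denoted $j_R(\ell)$. If no school does, she receives $0$. Let $q_j(R)$ be the probability that $j_R(\ell)=j$.

\subsection{Information acquisition}

As usual, we identify signals with recommended reports. A strategy $m(R\mid\theta)$ gives the probability of each list for each vector of match values. Taking the thresholds as given, a student solves
\begin{equation}\label{eq:problem}
W\equiv\max_m\ \E[q(R)\cdot u]-\mu I,
\end{equation}
where $I$ is the mutual information between $\theta$ and $R$. An \emph{equilibrium} consists of thresholds and an optimal strategy such that $\E q(R)=\lambda$. In particular, every student is assigned. Equilibria exist (Appendix~\ref{app:exist}), and each result below holds for every selection of equilibria along the sequence.

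The \emph{gain} over a random assignment is
$$G\equiv W-\sum_j\lambda_jv_j=M-\mu I,\qquad\text{where }M\equiv\E[q(R)\cdot\theta].$$
The average match value $M$ corresponds to allocation efficiency in \citet{lee2022}.

\section{Equilibrium Analysis}

Define
$$\psi(w)\equiv\mu K(w/\mu),\qquad U(q)\equiv\sum_j\big[q_jv_j+\psi(q_j)\big].$$
On $[0,1]$ the function $\psi$ is smooth, strictly increasing, and strictly convex, with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=\sigma^2/\mu$. It is therefore superadditive.

\begin{lemma}\label{lem:value}
There is a nondecreasing function $\omega$ with $\lim_{x\downarrow0}\omega(x)=0$, depending only on $\mu$ and the law of $\theta_j$, such that the following holds. Let each of finitely many reports $R$ yield a vector $q(R)\ge0$ with $\sum_jq_j(R)\le1$, and let $\rho$ be any distribution over reports.
\begin{enumerate}
\item A strategy whose reports have distribution $\rho$ earns at most $\E_\rho U(q(R))$.
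\item The optimal payoff is at least $\E_\rho U(q(R))-\omega(\|\E_\rho q(R)\|)$.
\end{enumerate}
\end{lemma}

Thus $U$ is the value of a list, learning included, for a student who chooses among many lists that rarely lead to the same schools. Market clearing ensures that equilibrium lists have this property. Taking $\rho$ to be their distribution gives:

\begin{corollary}\label{cor:account}
In any equilibrium,
$$\E\sum_j\psi(q_j(R))-\omega(\|\lambda\|)\ \le\ G\ \le\ \E\sum_j\psi(q_j(R))\ \le\ \psi(1).$$
\end{corollary}

\subsection{A benchmark case of a disclosed lottery}\label{sec:bench}

The bound $\psi(1)$ applies even to a planner who chooses every student's signal, observes it, and assigns seats at will. A student's school is then independent of her match values given her signal, so it carries no more information than the signal does. Part 1 of Lemma~\ref{lem:value}, with the assigned school as the report, gives $G\le\psi(1)$. The next result shows that this bound can be approached, so we call $\psi(1)$ the \emph{first-best gain}.

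Suppose that, before learning, each student is told which band $(\frac{i-1}N,\frac iN]$ contains $\ell$. An equilibrium now has one optimal strategy per band, and $W$ is the average payoff.

\begin{proposition}\label{prop:disclose}
With $N$ disclosed bands, $\liminf G\ge\psi(1)-1/N$ under DA and under every other penalty mechanism.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1/N)$ and a band $i$. Schools with $v_j\ge V_n(i/N)$ have capacity at least $i/N$. Schools with $P_j\le i/N-\delta$ are filled by students with $\ell\le i/N-\delta$, so they have capacity at most $i/N-\delta$. The schools in the first group but not the second thus have capacity at least $\delta$. Draw one of them in proportion to capacity and rank it first. A student in band $i$ is admitted with probability at least $1-N\delta$. By Lemma~\ref{lem:value}, her payoff is at least
$$(1-N\delta)V_n(i/N)+\psi(1-N\delta)-\omega(\|\lambda\|/\delta+N\delta).$$
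The average of $V_n(i/N)$ over $i$ is at least $\sum_j\lambda_jv_j-1/N$. Take the limit along the sequence, and then let $\delta\to0$.
\end{proof}

\subsection{Equilibrium under an undisclosed lottery}

Suppose that seats go in order of quality, so that lottery number $\ell$ can obtain quality $V(\ell)$. A student who relies on one school for all $\ell\in(a,b]$ gains $\psi(b-a)$ from learning. In return she gives up quality worth
$$L(a,b)\equiv\int_a^b[V(s)-V(b)]\,ds.$$
Her best trade-off is
\begin{equation}\label{eq:floor}
\Gl\equiv\sup\ \sum_{i=1}^N\big[\psi(s_i-s_{i-1})-L(s_{i-1},s_i)\big],
\end{equation}
where the supremum is over all finite partitions $0=s_0<\dots<s_N=1$. In equilibrium seats need not go in this order, and penalties may rule out the list just described. Even so, a student can always secure $\Gl$.

\begin{lemma}\label{lem:floor}
Under every penalty mechanism, $\liminf G\ge\Gl$.
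\end{lemma}

The next result says that DA loses all learning when no interval is worth its sacrifice in quality. With $\inf\emptyset=\infty$, let
\begin{equation}\label{eq:threshold}
\mu^*\equiv\inf\Big\{\mu'>0:\ \mu'K\Big(\frac{b-a}{\mu'}\Big)\le L(a,b)\ \text{ for all }0\le a<b\le1\Big\}.
\end{equation}

\begin{proposition}\label{prop:collapse}
Consider the DA mechanism.
\begin{enumerate}
\item If $\mu>\mu^*$, then $G\to0$, $M\to0$, and $I\to0$.
\item If $\mu<\mu^*$, then $\liminf G>0$.
\item The threshold $\mu^*$ is finite if and only if $F$ has a bounded density. If $\bar f$ is the essential supremum of that density, then $\mu^*\ge\sigma^2\bar f$. Equality holds if $K(z)\le\sigma^2z^2/2$ for all $z\ge0$, as it does for normal and uniform match values.
\end{enumerate}
\end{proposition}

For example, if quality is uniform on $[0,1]$ and match values are uniform on $[-\frac12,\frac12]$, then $\mu^*=1/12$.

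The difficulty in Part 1 is that it covers every equilibrium. Students who learn skip some selective schools. This relaxes those schools' cutoffs, which could encourage others to learn. The proof takes a maximal interval of lottery numbers on which skipping occurs and examines its upper end. Long skips there cost too much quality. Short skips require available quality to fall more slowly than the supply of seats allows.

Learning cannot collapse if admissions to the first few choices are final. Let $p\equiv F([\bar v,1])>0$ be the share of seats of at least average quality.

\begin{proposition}\label{prop:boston}
If $d_{k+1}\ge1$ for a fixed $k$, then $\liminf G\ge k\psi(p/k)>0$. In particular, $\liminf G\ge\psi(p)$ under the Boston mechanism.
\end{proposition}

\begin{proof}
Pass to a subsequence along which $G$ tends to its lower limit $G_\infty$. Since $k\psi(p/k)\le\psi(1)$, we may assume $G_\infty<\psi(1)$. Choose $x<\bar v$ with $x+\psi(1)>\bar v+G_\infty$. The schools with $v_j>x$ and $P_j\ge1$ have vanishing total capacity. Otherwise, along a further subsequence, a student could draw one in proportion to capacity, rank it first, and earn $x+\psi(1)-o(1)$ by Lemma~\ref{lem:value}. The other schools with $v_j>x$ thus have capacity at least $p-o(1)$. As $P_j<1\le d_{k+1}$, they admit only students who rank them among the top $k$. So a student attends one of her top $k$ choices with probability at least $p-o(1)$. Corollary~\ref{cor:account} and Jensen's inequality complete the proof.
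\end{proof}

The proposition also covers DA with a main round limited to $k$ choices and a second round for leftover seats. When $\mu>\mu^*$, any such limit strictly improves on unrestricted DA.

\subsection{The efficiency loss under DA}

Propositions~\ref{prop:collapse} and~\ref{prop:boston} rank Boston strictly above DA whenever $\mu>\mu^*$. For a ranking on both sides of the threshold, we use the condition
\begin{equation}\label{eq:S}
K'''(z)\ge0\quad\text{for all }z\in[0,1/\mu].\tag{S}
\end{equation}
It says that the match value has nonnegative skewness under each of these exponential tilts. It holds for normal match values at every $\mu$. It also holds for centered Gumbel, logistic, Laplace, and gamma match values with scale parameter below $\mu$, because all their cumulants are nonnegative.\footnote{The restriction on scale is the standing moment assumption. The uniform distribution violates \eqref{eq:S}. When \eqref{eq:S} fails and $\mu\le\mu^*$, we do not claim a ranking.}

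\begin{proposition}\label{prop:rank}
Assume \eqref{eq:S}.
\begin{enumerate}
\item Under DA, $G\to\Gl$. Hence, for every $F$, no penalty mechanism has equilibria with lower limiting welfare than DA.
\item If $F$ has no atoms, then $\liminf G>\Gl$ under the Boston mechanism.
\end{enumerate}
\end{proposition}

By Part 1, the cutoffs that are relaxed in a DA equilibrium do students no good. Competition for those schools continues until a student is just as well off as if seats went in order of quality. Under Boston, a school that fills in the first round can be reached only as a first choice. A student who wants such a school must concentrate her chances on it, and this gives her a reason to choose it carefully.

\subsection{Comparative statics in $\mu$}

With normal match values, $\psi(w)=\sigma^2w^2/(2\mu)$ and \eqref{eq:floor} can be solved.

\begin{proposition}\label{prop:normal}
Let match values be normal. Under DA,
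\begin{equation}\label{eq:normal}
G\ \to\ \Gl=\int_0^1\max_{s\in[\ell,1]}\Big\{\frac{\sigma^2}{\mu}(s-\ell)-\big[V(\ell)-V(s)\big]\Big\}\,d\ell.
\end{equation}
Under every penalty mechanism, $M=2G+o(1)$ and $\mu I=G+o(1)$. The rankings in Proposition~\ref{prop:rank} therefore also hold for $M$ and for $I$.
\end{proposition}

To interpret \eqref{eq:normal}, note that under DA a list that always leads to an assignment has
$$U(q(R))=\int_0^1\Big[v_{j_R(\ell)}+\frac{\sigma^2}{\mu}\big(P_{j_R(\ell)}-\ell\big)\Big]d\ell.$$
A student thus evaluates school $j$ by $v_j-\frac{\sigma^2}{\mu}(1-P_j)$. The school's rejection rate acts as a price, which she pays in forgone match value and which nobody collects.

By \eqref{eq:normal}, DA's share $\Gl/\psi(1)$ of the first-best gain is nonincreasing in $\mu$ and tends to $1$ as $\mu\to0$. If $F$ has a bounded density, the share is $0$ exactly when $\mu\ge\sigma^2\bar f$. For uniform quality it is $\max\{0,1-\mu/\sigma^2\}$. By Proposition~\ref{prop:boston}, Boston's share is at least $p^2$ at every $\mu$. This is at least $1/4$ if $F$ is symmetric, and at least $e^{-2}$ if $F$ has a log-concave density.\footnote{A random variable with a log-concave density is at least its mean with probability at least $1/e$ \citep{lv2007}.}

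\section{Conclusion}

With many small schools and ex ante identical students, the gain from school choice is determined by how predictable a student's assignment is when she learns. DA with an undisclosed lottery lets students give up this predictability in a contest for common quality, and above a threshold cost they give up all of it. Making early admissions final preserves part of the gain, and disclosing the lottery recovers nearly all of it. Our results do not cover neighborhood priorities or differences in tastes that students know in advance, and the ranking in such settings remains open.

\appendix
\section{Appendix}

\subsection{Existence of equilibrium}\label{app:exist}

Let $\Omega(\rho,P)\equiv\mu\E\log\sum_R\rho_R\exp(q(R)\cdot u/\mu)$, where $q$ depends continuously on $P$. The value of \eqref{eq:problem} is $\max_\rho\Omega(\rho,P)$, and every maximizer is the report distribution of an optimal strategy \citep{mm2015}. The function $\Omega$ is continuous, and it is concave in $\rho$. Map $(\rho,P)$ to the pairs $(\rho',P')$ in which $\rho'$ maximizes $\Omega(\cdot,P)$ and $P'$ is the projection of $P+\lambda-\E_\rho q(R)$ onto $[0,1+d_n]^n$. Kakutani's theorem gives a fixed point.

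At this point no school is overdemanded, since it would have $P_j=0$ and hence no students. If a school were underdemanded, it would have $P_j=1+d_n$. Every student would then be assigned, so another school would be overdemanded. Thus $\E_\rho q(R)=\lambda$. With disclosed bands, the same argument applies with one $\rho$ per band.

\subsection{Proof of Lemma~\ref{lem:value}}

(\underline{Part 1}) Let $Q$ be the prior over $\theta$ and $Q_R$ the posterior given $R$, so that $I=\E_\rho\mathrm{KL}(Q_R\|Q)$. The Donsker--Varadhan inequality states that $\E_{Q'}g-\mathrm{KL}(Q'\|Q)\le\log\E_Qe^{g}$. With $g=q(R)\cdot u/\mu$, independence of the match values gives
$$\E_{Q_R}[q(R)\cdot u]-\mu\,\mathrm{KL}(Q_R\|Q)\le U(q(R)).$$
Now average over $R$.

\medskip\noindent
(\underline{Part 2}) First let $\theta_j$ be bounded. The constants below depend only on $\mu$ and the bound. Put $Y_R=\exp(q(R)\cdot u/\mu)$ and $Z=\sum_R\rho_RY_R$, and use the strategy $m(R\mid\theta)=\rho_RY_R/Z$. Since $I\le\E\,\mathrm{KL}(m(\cdot\mid\theta)\|\rho)$, this strategy earns at least $\mu\E\log Z$.

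We have $\E Y_R=\exp(U(q(R))/\mu)$, so $\mu\log\E Z\ge\E_\rho U(q(R))$ by Jensen's inequality. Next, note the identity
\begin{equation}\label{eq:cross}
\psi(x+y)-\psi(x)-\psi(y)=\int_0^x\!\!\int_0^y\psi''(x'+y')\,dy'dx'.
\end{equation}
For bounded match values, $\psi''$ is bounded on $[0,2]$. Writing $q=q(R)$ and $q'=q(R')$, and using $q\cdot q'\le1$, we get
$$\mathrm{Cov}(Y_R,Y_{R'})=\E Y_R\,\E Y_{R'}\Big(e^{\sum_j[\psi(q_j+q_j')-\psi(q_j)-\psi(q_j')]/\mu}-1\Big)\le C'\,q\cdot q'.$$
Hence $\mathrm{Var}\,Z\le C'\|\E_\rho q(R)\|^2$. As $Z$ is at least a constant $z_0>0$, Taylor's theorem gives $\E\log Z\ge\log\E Z-\mathrm{Var}\,Z/(2z_0^2)$. This proves Part 2 with $\omega(x)=Cx^2$.

In general, let $\theta_j^\tau$ equal $\theta_j$ when $|\theta_j|\le\tau$ and equal $\E[\theta_j\mid|\theta_j|>\tau]$ otherwise. Then $\E[\theta\mid\theta^\tau]=\theta^\tau$. A strategy that depends only on $\theta^\tau$ therefore earns what it would earn if the match values were $\theta^\tau$. Let $\psi_\tau$ and $C_\tau$ be the function and constant for these bounded values. Since
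$$\E[e^{z\theta_j};|\theta_j|\le\tau]\le\E e^{z\theta_j^\tau}\le\E e^{z\theta_j},$$
we have $\psi_\tau\to\psi$ on an open interval containing $[0,1]$ as $\tau\to\infty$. When differentiable convex functions converge pointwise to a differentiable limit on an open interval, their derivatives converge uniformly on compact subsets \citep[Theorem 25.7]{rock1970}. So $\varepsilon_\tau\equiv\max_{[0,1]}|\psi'-\psi'_\tau|\to0$. Replacing $\psi$ by $\psi_\tau$ changes $U(q)$ by at most $\varepsilon_\tau$, so we may take $\omega(x)=\inf_\tau(\varepsilon_\tau+C_\tau x^2)$.

\subsection{Proof of Lemma~\ref{lem:floor}}\label{app:floor}

For a nonincreasing function $h$ with values in $[0,1]$, let
$$\pi_h(a,b)\equiv(b-a)h(b)+\psi(b-a).$$
Let $\Phi_h(a,b)$ be the supremum of $\sum_i\pi_h(s_{i-1},s_i)$ over finite partitions of $[a,b]$, with $\Phi_h(a,a)=0$. Then $\Phi_V(0,1)=\bar v+\Gl$. Joining partitions shows that $\Phi_h$ is superadditive over adjacent intervals, and fine partitions show that $\Phi_h(a,b)\ge\int_a^bh$. Consequently, for any finite or countable family of disjoint intervals $(\alpha,\beta)$ in $[a,b]$,
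\begin{equation}\label{eq:family}
\Phi_V(a,b)\ge\int_a^bV+\sum_{(\alpha,\beta)}\big[\psi(\beta-\alpha)-L(\alpha,\beta)\big].
\end{equation}

A higher cutoff at one school takes probability away from later schools on a list, which may lower $U$. The next claim shows that a student can avoid any such loss.

\begin{claim}\label{cl:trim}
Let $j_1,\dots,j_N$ be distinct schools, and let $0=T_0\le T_1\le\dots\le T_N$ satisfy $T_N>0$ and $T_i\le t(j_i,i)$. Then some list $R$ has $\sum_iq_{j_i}(R)\ge T_N$ and
\begin{equation}\label{eq:plan}
U(q(R))\ge\sum_{i=1}^N\big[(T_i-T_{i-1})v_{j_i}+\psi(T_i-T_{i-1})\big].
\end{equation}
\end{claim}

\begin{proof}
A \emph{plan} is a nonempty subsequence of these schools with nonnegative, nondecreasing targets. Each target is at most the school's cutoff at its position in the subsequence, and the last is at least $T_N$. The value of a plan is the corresponding sum in \eqref{eq:plan}. Among the plans of maximal value, take one with the fewest schools.

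Every increment of its targets is positive. Otherwise we could delete a school, because moving the later schools up does not lower their cutoffs. The value is strictly increasing in the last target, so that target equals its cutoff. Any other target can range from the previous target to the smaller of the next target and its cutoff. The value is strictly convex on this range, so the target is an endpoint. It equals neither neighboring target, so it equals its cutoff.

A list that begins with this subsequence therefore assigns each of its schools the planned probability. The remaining schools add nonnegative terms to $U$.
\end{proof}

Take any partition of $[0,1]$. Move its positive points slightly left to continuity points of $V$, append the point $1$, and count the quality on the new last interval as $0$. By left-continuity, this changes its value by arbitrarily little. It thus suffices to show that
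\begin{equation}\label{eq:goal}
\liminf W\ge\sum_{i=1}^N\big[(s_i-s_{i-1})x_i+\psi(s_i-s_{i-1})\big],
\end{equation}
where $s_1,\dots,s_{N-1}$ are continuity points, $s_N=1$, $x_i=V(s_i)$ for $i<N$, and $x_N=0$.

Order the schools by decreasing quality, and let $J_i$ be the shortest initial segment with capacity at least $s_i$. Its capacity tends to $s_i$, and its schools have quality at least $x_i-o(1)$.

Fix $\delta\in(0,1)$. Draw $R$ from the equilibrium distribution of lists and, independently, $\xi$ uniformly from $(0,\delta)$. The sets $E_i=\{\ell:j_R(\ell)\in J_i\}$ increase with $i$, and each is a finite union of intervals of the form $(a,b]$. Their measures $S_i$ satisfy $\E S_i\to s_i$ by market clearing, and $S_N=1$. Put $T_0=0$ and $T_i=\max\{0,S_i-\xi\}$. If $S_i>\xi$, let $\ell_i$ be the unique point of $E_i$ for which $E_i\cap(\ell_i,1]$ has measure $\xi$, and let $j_i=j_R(\ell_i)$. Given $R$, the probability that $j_i=j$ is at most $q_j(R)/\delta$, so
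\begin{equation}\label{eq:diffuse}
\Pr(j_i=j)\le\lambda_j/\delta.
\end{equation}

Since the sets $E_i$ are nested, $\ell_i$ is nondecreasing in $i$. The schools $j_i$ therefore appear on $R$ in order, and any repetitions are consecutive. The cutoff of $j_i$ at its position on $R$ is at least $\ell_i\ge T_i$. Discard the indices with $S_i\le\xi$, whose terms in \eqref{eq:plan} we read as zero. Merge repeated schools and keep the largest target; by superadditivity of $\psi$ this does not lower the sum. Each remaining school now stands no later than it did on $R$. Claim~\ref{cl:trim} gives a list $R'$ that satisfies \eqref{eq:plan} and puts probability at most $\delta$ on schools other than the $j_i$.

By \eqref{eq:diffuse}, $\|\E q(R')\|\le N\|\lambda\|/\delta+\delta$. Let $w_i=\E[T_i-T_{i-1}]$, which is within $\delta+o(1)$ of $s_i-s_{i-1}$. Lemma~\ref{lem:value} and Jensen's inequality give
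$$W\ge\sum_i\big[w_ix_i+\psi(w_i)\big]-\omega(N\|\lambda\|/\delta+\delta)-o(1).$$
Taking the lower limit and then letting $\delta\to0$ proves \eqref{eq:goal}.

\subsection{Limits of DA equilibria}

\begin{claim}\label{cl:limit}
Every sequence of DA equilibria has a subsequence along which $W$ converges to some $W_\infty$ and the following holds. There are a nonincreasing, left-continuous $h:[0,1]\to[0,1]$ and an open set $O\subset(0,1)$ with the properties below. Here $r(t)\equiv\Phi_h(t,1)$ is Lipschitz, and an interval $[a,b]$ with $a<b$ is called \emph{optimal} if $r(a)=\pi_h(a,b)+r(b)$.
\begin{enumerate}
\item $h\ge V$ on $(0,1]$, with equality outside $O$.
\item If $(\alpha,\beta)$ is a component of $O$ and $t\in(\alpha,\beta)$, there is an optimal $[a,b]$ with $\alpha\le a<t<b\le\beta$.
\item $W_\infty=\int_{[0,1]\setminus O}V+\sum_{(\alpha,\beta)}[r(\alpha)-r(\beta)]$, where the sum is over the components of $O$.
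\end{enumerate}
\end{claim}

In words, $h(t)$ is the best quality available at lottery number $t$, and $O$ is the set of lottery numbers that students skip over.

\begin{proof}
\emph{Step 1: the limit.} In each market, draw an equilibrium list $R$ and a lottery number, and let $j$ be the resulting school. Let $(A_n,B_n]$ be the set of lottery numbers at which $R$ leads to $j$, and let $X_n=v_j$. Under DA, $B_n=P_j$. Thus $(B_n,X_n)$ is the cutoff and quality of a random seat. Put $\varphi(w)=\psi(w)/w$ and $\varphi(0)=0$. By Corollary~\ref{cor:account}, $W=\E[X_n+\varphi(B_n-A_n)]+o(1)$.

Pass to a subsequence along which $(A_n,B_n,X_n)$ converges in distribution to some $(A,B,X)$. Then $X$ has law $F$, and since $\varphi$ is continuous,
\begin{equation}\label{eq:Winf}
W\to W_\infty=\E[X+\varphi(B-A)].
\end{equation}
In each market the lottery number is uniform on $(A_n,B_n]$ given $(A_n,B_n)$. Hence, if $\zeta$ is uniform on $[0,1]$ and independent of $(A,B,X)$, then $\ell\equiv A+\zeta(B-A)$ is uniform on $[0,1]$.

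Let $h(t)$ be the largest $x$ such that the support of $(B,X)$ contains a point $(b,x)$ with $b\ge t$. The support is compact, and it contains a point with $b=1$ because $B\ge\ell$. So $h$ is well defined, nonincreasing, and upper semicontinuous, hence left-continuous. Also $X\le h(B)$ almost surely.

\emph{Step 2: $W_\infty\ge r(0)$.} Fix a partition $0=s_0<\dots<s_N=1$ and $\delta\in(0,s_1)$. By the definition of $h$ and weak convergence, the capacity of the schools with $P_j>s_i-\delta$ and $v_j>h(s_i)-\delta$ has a positive lower limit. Draw $j_i$ from these schools in proportion to capacity, independently across $i$. The draws are distinct with probability tending to one. When they are, apply Claim~\ref{cl:trim} with $T_i=s_i-\delta$ for $i\ge1$, and otherwise use any list. The resulting random list has $\|\E q\|\le\delta+o(1)$. Lemma~\ref{lem:value}, followed by $\delta\to0$, gives $W_\infty\ge\sum_i\pi_h(s_{i-1},s_i)$.

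\emph{Step 3: students use optimal intervals.} For $a<b$, superadditivity gives
\begin{equation}\label{eq:r}
r(a)-r(b)\ge\Phi_h(a,b)\ge\max\Big\{\pi_h(a,b),\int_a^bh\Big\}.
\end{equation}
Restricting a partition of $[a,1]$ to $[b,1]$ lowers its value by at most $(1+\psi'(1))(b-a)$. So $r$ is Lipschitz, and \eqref{eq:r} implies $-r'\ge h$ almost everywhere.

The conditional expectation of $-r'(\ell)$ given $(A,B,X)$ is $[r(A)-r(B)]/(B-A)$ when $A<B$. When $A=B$, we have $\ell=B$ and it is $-r'(\ell)$. Because $\ell$ is uniform, in both cases almost surely
\begin{equation}\label{eq:chain}
\E[-r'(\ell)\mid A,B,X]\ \ge\ h(B)+\varphi(B-A)\ \ge\ X+\varphi(B-A).
\end{equation}
The left side has mean $r(0)$. The right side has mean $W_\infty\ge r(0)$, by \eqref{eq:Winf} and Step 2. Therefore $W_\infty=r(0)$, and both inequalities in \eqref{eq:chain} are equalities almost surely. That is, almost surely $X=h(B)$; the interval $[A,B]$ is optimal if $A<B$; and $-r'(\ell)=h(\ell)$ if $A=B$.

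\emph{Step 4: the three properties.} Let $O=\{t:\Pr(A<t<B)>0\}$. This is the union of the open intervals $(a,b)$ over the support of the pair $(A,B)$, so it is open.

Let $H(t)=\Pr(B\le t)$. Then $t-H(t)=\Pr(\ell\le t<B)$ is nonnegative, and it is zero for $t\notin O$. So $H^{-1}(s)\equiv\min\{t:H(t)\ge s\}$ is at least $s$, with equality for $s\notin O$. The function $h\circ H^{-1}$ is nonincreasing and left-continuous on $(0,1]$. Since $X=h(B)$, it maps the uniform distribution to $F$. It therefore equals $V$, which gives Property 1.

Let $t$ lie in a component $(\alpha,\beta)$. The event $A<t<B$ has positive probability. Almost surely on this event, $[A,B]$ is optimal and, as $\alpha,\beta\notin O$, it lies in $[\alpha,\beta]$. This gives Property 2.

Finally, $A<B$ implies $\ell\in O$ almost surely. Hence $-r'=h=V$ almost everywhere outside $O$. Property 3 follows from $W_\infty=r(0)=-\int_0^1r'$.
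\end{proof}

We will combine Property 2 with a simple observation.

\begin{claim}\label{cl:climb}
Let $y$ be upper semicontinuous on $[t_0,\beta]$. If for every $t\in[t_0,\beta)$ there is $b\in(t,\beta]$ with $y(b)\ge y(t)$, then $y(t_0)\le y(\beta)$.
\end{claim}

\begin{proof}
The function has a largest maximizer, and by hypothesis it can only be $\beta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:collapse}}

Let $\mathcal M$ be the set in \eqref{eq:threshold}, and take $\mu'\in\mathcal M$. At a point $b$ where $V$ is differentiable, divide the inequality in \eqref{eq:threshold} by $(b-a)^2/2$ and let $a\uparrow b$. This gives $-V'(b)\ge\sigma^2/\mu'$. Since $V$ is monotone,
\begin{equation}\label{eq:slope}
V(a)-V(b)\ge\frac{\sigma^2}{\mu'}(b-a)\qquad\text{for all }0<a<b\le1.
\end{equation}

\medskip\noindent
(\underline{Part 1}) Choose $\mu'\in\mathcal M$ with $\mu'<\mu$. As $K(z)/z$ is strictly increasing,
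\begin{equation}\label{eq:strict}
\psi(b-a)<L(a,b)\qquad\text{for all }a<b.
\end{equation}
Choose $c$ with $\sigma^2/\mu<c<\sigma^2/\mu'$, and $w_0>0$ with $\psi''\le c$ on $[0,w_0]$. Apply Claim~\ref{cl:limit} to an arbitrary subsequence, and suppose that $O$ has a component $(\alpha,\beta)$. By Property 1, $h(\beta)=V(\beta)$.

We first show that, for some $t_0\in(\alpha,\beta)$, every optimal $[a,b]$ with $b\in(t_0,\beta]$ is shorter than $w_0$. If not, there are optimal intervals $[a_k,b_k]$ with $b_k\le\beta$, $b_k\to\beta$, and $a_k\to a\le\beta-w_0$. By \eqref{eq:r} and Property 1, $\pi_h(a_k,b_k)\ge\int_{a_k}^{b_k}V$. Left-continuity gives $h(b_k)\to V(\beta)$. In the limit $\psi(\beta-a)\ge L(a,\beta)$, contradicting \eqref{eq:strict}.

Now take $t\in[t_0,\beta)$ and an optimal $[a,b]$ as in Property 2. It is shorter than $w_0$. By \eqref{eq:r}, $\pi_h(a,b)\ge\pi_h(a,t)+\pi_h(t,b)$. Rearranging and using \eqref{eq:cross},
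$$(t-a)[h(t)-h(b)]\le\psi(b-a)-\psi(t-a)-\psi(b-t)\le c(t-a)(b-t).$$
So $y(t)=h(t)+ct$ satisfies the hypothesis of Claim~\ref{cl:climb}. Hence
$$V(t_0)\le h(t_0)\le V(\beta)+c(\beta-t_0),$$
contradicting \eqref{eq:slope}. Thus $O$ is empty, and Property 3 gives $W_\infty=\bar v$. The subsequence was arbitrary, so $G\to0$.

There is a constant $C$ with $\mu'K(w/\mu')\le C\psi(w)$ on $[0,1]$, since both sides are of order $w^2$. Apply Part 1 of Lemma~\ref{lem:value} with cost $\mu'$ to the equilibrium strategy. Together with Corollary~\ref{cor:account}, it gives $M-\mu'I\le CG+o(1)$. Subtracting $G=M-\mu I$ yields $(\mu-\mu')I\le o(1)$. So $I\to0$, and $M=G+\mu I\to0$.

\medskip\noindent
(\underline{Part 2}) As $\mu\notin\mathcal M$, some interval has $\psi(b-a)>L(a,b)$. Then $\Gl>0$ by \eqref{eq:family}, and Lemma~\ref{lem:floor} applies.

\medskip\noindent
(\underline{Part 3}) If $\mu'\in\mathcal M$, then by \eqref{eq:slope} an interval of length $x$ has $F$-measure at most $\mu'x/\sigma^2$. So $F$ has a bounded density and $\mu'\ge\sigma^2\bar f$. Conversely, a density bounded by $\bar f$ gives $V(s)-V(b)\ge(b-s)/\bar f$ for $s<b$, and hence $L(a,b)\ge(b-a)^2/(2\bar f)$. Since $K(z)\le\sigma^2z^2$ near $0$, all large numbers lie in $\mathcal M$. If $K(z)\le\sigma^2z^2/2$ for all $z\ge0$, then $\sigma^2\bar f\in\mathcal M$. For uniform match values this bound is the inequality $\sinh(x)/x\le e^{x^2/6}$.

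\subsection{Proof of Proposition~\ref{prop:rank}}

\subsubsection{Proof for the DA mechanism}

Apply Claim~\ref{cl:limit} to an arbitrary subsequence, and let $(\alpha,\beta)$ be a component of $O$. We show that $[\alpha,\beta]$ is optimal. Take $t\in(\alpha,\beta)$ and an optimal $[a,b]$ as in Property 2. For $x\in[\alpha,t]$, define
$$\Delta(x)\equiv[\pi_h(x,b)+r(b)]-[\pi_h(x,t)+r(t)].$$
By \eqref{eq:S}, $\Delta''(x)=\psi''(b-x)-\psi''(t-x)\ge0$. By \eqref{eq:r} and the optimality of $[a,b]$,
$$\Delta(t)=\pi_h(t,b)+r(b)-r(t)\le0\le r(a)-\pi_h(a,t)-r(t)=\Delta(a).$$
As $\alpha\le a<t$, convexity gives $\Delta(\alpha)\ge0$. Thus the upper semicontinuous function $y(t)=\pi_h(\alpha,t)+r(t)$ satisfies the hypothesis of Claim~\ref{cl:climb} for every $t_0\in(\alpha,\beta)$. Letting $t_0\downarrow\alpha$ gives $r(\alpha)\le\pi_h(\alpha,\beta)+r(\beta)$, and \eqref{eq:r} gives the reverse inequality.

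Since $h(\beta)=V(\beta)$, Property 3 becomes
\begin{equation}\label{eq:rep}
W_\infty=\int_{[0,1]\setminus O}V+\sum_{(\alpha,\beta)}\pi_V(\alpha,\beta)=\bar v+\sum_{(\alpha,\beta)}\big[\psi(\beta-\alpha)-L(\alpha,\beta)\big].
\end{equation}
This is at most $\bar v+\Gl$ by \eqref{eq:family}, and at least $\bar v+\Gl$ by Lemma~\ref{lem:floor}. So $G\to\Gl$. The comparison with other mechanisms is Lemma~\ref{lem:floor}.

\subsubsection{Proof for the Boston mechanism}

\begin{claim}\label{cl:boston}
Under the Boston mechanism, for every $s\in(0,1)$,
\begin{equation}\label{eq:boston}
\liminf W\ge\min\Big\{V(s)+\psi(1),\ \int_0^sV+\psi(s)+\Phi_V(s,1)\Big\}.
\end{equation}
\end{claim}

\begin{proof}
Pass to a subsequence along which $W$ tends to its lower limit, and suppose that this limit is below $V(s)+\psi(1)$. Repeat the construction of Appendix~\ref{app:floor} for a partition whose first positive point is $s$, moved slightly left to $s_1$.

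Let $J^\circ$ consist of the schools in $J_1$ with $P_j\ge1$. Their quality is at least $V(s)-o(1)$. As in the proof of Proposition~\ref{prop:boston}, their total capacity vanishes. Every other school in $J_1$ admits only students who rank it first, so each list gives positive probability to at most one such school.

Let $\eta=\sum_{j\in J^\circ}q_j(R)$. If $j_1$ is defined and is not in $J^\circ$, then $\sum_{j\in J_1}q_j(R)v_j\le S_1v_{j_1}+\eta$. If $j_1$ is undefined, then $S_1\le\delta$. In all cases,
$$T_1v_{j_1}\ge\sum_{j\in J_1}q_j(R)v_j-\eta-\delta-\mathbf 1\{j_1\in J^\circ\}.$$
By market clearing and \eqref{eq:diffuse}, $\E[T_1v_{j_1}]\ge\int_0^{s_1}V-\delta-o(1)$. So \eqref{eq:goal} holds with $\int_0^{s_1}V$ in place of $s_1x_1$. Letting the leftward moves vanish and taking the supremum over partitions of $[s,1]$ proves the claim.
\end{proof}

Let $F$ be atomless. Then $V$ is strictly decreasing, and $L(a,b)>0$ for $a<b$. Fix a set $O$ obtained from DA equilibria, so that \eqref{eq:rep} represents $\bar v+\Gl$. We find $s$ for which both terms in \eqref{eq:boston} exceed $\bar v+\Gl$.

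Suppose that $O=(0,1)$, so that $\bar v+\Gl=V(1)+\psi(1)$. The first term is larger for every $s<1$. The second is at least $\bar v+\psi(s)$, which is larger for $s$ near $1$ because $\bar v>V(1)$.

Suppose instead that $O\ne(0,1)$. If $O$ has a component of the form $(0,s)$, take this $s$. Then $s<1$, and the first expression in \eqref{eq:rep} gives
$$\bar v+\Gl\le V(s)+\psi(s)+\psi(1-s)<V(s)+\psi(1).$$
If there is no such component, take $s>0$ outside $O$ and so small that $V(s)>\bar v$. Then $\bar v+\Gl\le\bar v+\psi(1)<V(s)+\psi(1)$. In both cases the first term is large enough, and $s\notin O$.

For the second term, split the last sum in \eqref{eq:rep} at $s$. By \eqref{eq:family}, the components in $(s,1)$ contribute at most $\Phi_V(s,1)-\int_s^1V$. The components in $(0,s)$, if any, contribute strictly less than $\psi(s)$, because $\psi$ is superadditive and $L$ is positive. Hence $\bar v+\Gl<\int_0^sV+\psi(s)+\Phi_V(s,1)$.

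\subsection{Proof of Proposition~\ref{prop:normal}}

Condition \eqref{eq:S} holds, so $G\to\Gl$ under DA. Put $c=\sigma^2/\mu$, $y(s)=V(s)+cs$, and $\bar y(\ell)=\max_{s\in[\ell,1]}y(s)$. The maximum exists because $y$ is upper semicontinuous. We have $\pi_V(a,b)=\int_a^b[y(b)-c\ell]\,d\ell$. A partition thus has value $\int_0^1[y(b(\ell))-c\ell]\,d\ell$, where $b(\ell)$ is its first point weakly above $\ell$. This is at most $\int_0^1[\bar y(\ell)-c\ell]\,d\ell$.

Conversely, let $s_i$ be the largest maximizer of $y$ on $[i/N,1]$, for $i=1,\dots,N$. These points are nondecreasing and end at $1$, so together with $0$ they form a partition. For $\ell\in(\frac{i-1}N,\frac iN]$, we have $b(\ell)=s_k$ for some $k\le i$, and so $y(b(\ell))=\bar y(k/N)\ge\bar y(i/N)$. Letting $N\to\infty$ gives $\Phi_V(0,1)=\int_0^1[\bar y(\ell)-c\ell]\,d\ell$. Subtracting $\bar v=\int_0^1V$ yields \eqref{eq:normal}.

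Finally, take any penalty mechanism and any $\mu'>0$. Part 1 of Lemma~\ref{lem:value} with cost $\mu'$, together with Corollary~\ref{cor:account}, gives $M-\mu'I\le(\mu/\mu')G+o(1)$. Subtracting $G=M-\mu I$,
$$(\mu-\mu')\,(I-G/\mu')\le o(1).$$
Since $G$ is bounded, letting $\mu'$ approach $\mu$ from each side gives $\mu I-G\to0$. Hence $M-2G\to0$.

\end{document}
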